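# Pareto-Optimality without Brittleness: The Exact Error Profile of Non-Clairvoyant Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning-augmented algorithm should be consistent, robust and smooth. Angelopoulos, Dürr, Elenter and Lefki showed that these goals can conflict: in one-way trading, an optimal consistency/robustness tradeoff forces the worst-case ratio under arbitrarily small prediction errors. They proposed to study the whole *profile* of an algorithm, that is, its ratio as a function of the error. We determine the optimal profile for non-clairvoyant scheduling, one of the founding problems of the area. For every robustness $r>2$, we give a deterministic algorithm whose ratio under relative error $\delta$ is at most
$$F_r(\delta)=r-\beta(r)\,(r-2-\delta)^+,\qquad \beta(r)=\frac{r+1}{r}\left(\frac{r^2}{(r-2)(r+1)}\right)^{2/(r+2)}.$$
No deterministic $r$-robust algorithm does better than $\min\{F_r(\delta),2\}$ at any $\delta$, even if it knows $\delta$. Thus one algorithm is simultaneously optimal at all error levels at which Round-Robin can be beaten. Moreover, $F_r$ is the pointwise least profile of a Pareto-optimal algorithm, and we obtain the exact tradeoff among consistency, robustness and smoothness. The recently determined Pareto frontier is the point $\delta=0$. For randomized algorithms, we show that the optimal profile is $\min\{1+\delta,2\}$, up to a factor $1+\epsilon$ and an additive multiple of the makespan.

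## 1 Introduction

The study of online algorithms with predictions began with caching [12], ski rental and non-clairvoyant scheduling [14]. These works introduced the criteria by which such algorithms are judged. *Consistency* is the competitive ratio under a correct prediction, and *robustness* is the ratio under an arbitrary one. *Smoothness* describes how the ratio grows with the error.

An algorithm is *Pareto-optimal* if it has the best consistency for its robustness. Angelopoulos, Dürr, Elenter and Lefki [1] observed that this can be a poor design goal. Every Pareto-optimal algorithm for one-way trading is *brittle*: an arbitrarily small error can raise its ratio to its robustness. They therefore asked which *performance profiles* are feasible, where a profile bounds the ratio at every level of error. They answered this for one-way trading and proposed the framework for other problems.

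In one-way trading the prediction is a single number, and the worst inputs form a one-parameter family. Neither is true of non-clairvoyant scheduling. Here $n$ jobs of unknown sizes share a machine, the objective is the total completion time, and the prediction is an order of the jobs. The adversary may place errors anywhere in this order, and the algorithm discovers them gradually.

Even the Pareto frontier of this problem was open from 2018 until the recent work of Benomar and Perchet [5]. Consistency $1+\epsilon$ turns out to need robustness only about $\epsilon^{-1/2}$, whereas the classical smooth algorithms [11, 14] need $\Theta(1/\epsilon)$. In view of [1], one must ask how much of this gain survives an imperfect prediction. More generally, what is the best ratio at a given robustness and a given error?

### 1.1 Contribution

We answer this question exactly (Theorem 3.1). We use the error measure of Lindermayr and Megow [11]: the relative error is $\delta$ if the predicted order costs $1+\delta$ times the optimum. The best ratio that a deterministic $r$-robust algorithm can guarantee under error at most $\delta$ is
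$$\min\{F_r(\delta),\,2\},$$
where $2$ is the ratio of Round-Robin. The function $F_r$ is a ramp. It starts at the optimal consistency, rises linearly, and reaches $r$ at $\delta=r-2$.

In Section 4 we give an algorithm, **Ramp**, that attains $F_r$ without knowing $\delta$. Hence Pareto-optimality does not force brittleness in scheduling. In fact, giving up consistency does not help at any error level at which a ratio below $2$ is possible. For $r\ge6$ the results extend to weighted jobs.

In Section 5 we prove the matching lower bounds. They also identify all achievable triples of consistency, robustness and slope (Corollary 3.1).

In Section 6 we show that randomization removes the tradeoff when the makespan is small compared with the optimal cost. One algorithm is then nearly as good as the better of Round-Robin and the predicted order, and the resulting profile is optimal.

The upper bound rests on a potential that treats each level of elapsed time separately, so that errors can be charged wherever they occur. The lower bound rests on a sensitivity estimate: we compute how fast the cost on equal jobs grows when part of the robustness budget has already been spent. This rate determines the slope of the ramp.

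**Related work.** Round-Robin is 2-competitive, which is optimal without predictions [13]. Purohit, Svitkina and Kumar [14] shared the machine between Round-Robin and the predicted order. At robustness $r$, the analysis of this method in [11] gives ratio $\frac{r}{r-2}(1+\delta)$. Wei and Zhang [16] proved the first lower bound on the consistency/robustness tradeoff, and Benomar et al. [2] improved the upper bound. Li, Christianson and Li [10] obtained a near-optimal tradeoff, along with a variant that tolerates bounded errors.

The closest work is that of Benomar and Perchet [5], who found the exact deterministic frontier. The case $\delta=0$ of Theorem 3.1 is their result, and we claim no novelty for it. Our proofs do not use it. To our knowledge, the optimal ratio was not known for positive errors. Other error measures are studied in [8, 17]. Brittleness and smoothness for scalar predictions are studied in [1, 3, 4].

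## 2 Preliminaries

An instance is a vector $x=(x_1,\dots,x_n)$ of positive sizes. All jobs are available at time $0$ on a unit-speed machine, which may be shared among them. An algorithm $A$ learns $x_j$ only when job $j$ finishes, at time $C_j$. Its cost is $A(x)=\sum_jC_j$. We write $e_j(t)$ for the *elapsed time* of job $j$, the work it has received by time $t$. We assume that algorithms never idle, since skipping idle time delays no job.

Let $|x|=\sum_j x_j$ and $N_x(z)=\#\{j:x_j>z\}$. Running the shortest job first is optimal [15], so
$$\mathrm{Opt}(x)=|x|+\sum_{i<j}\min\{x_i,x_j\}=\min_\pi\sum_j\pi(j)x_j=\int_0^\infty\frac{N_x(z)(N_x(z)+1)}2\,dz,\tag{2.1}$$
where $\pi$ ranges over permutations. We use (2.1) for all nonnegative vectors. The function $\mathrm{Opt}$ is monotone and continuous. For $b\ge0$, with operations taken coordinatewise,
$$\mathrm{Opt}(x)=\mathrm{Opt}(\min\{x,b\})+\mathrm{Opt}((x-b)^+).\tag{2.2}$$

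We index the jobs in the predicted order. Running them in this order costs $\mathrm{Opt}(x)+\eta(x)$, where
$$\eta(x)=\sum_{i<j}(x_i-x_j)^+ .$$
The *relative error* is $\delta(x)=\eta(x)/\mathrm{Opt}(x)$.

Predicted sizes $\hat x$ induce an order with $\eta(x)\le n\|x-\hat x\|_1$ [11], so our upper bounds apply to them too. Our lower bounds, stated in terms of $\delta$, hold even if predicted sizes accompany the order. In the deterministic bounds all predicted sizes are $1$, and they are exact on the instance used for $\delta=0$.

We will use the following stopping argument, which is the basis of the lower bound in [16].

**Remark 2.1.** Suppose that $A$ is deterministic and $A(x)\le r\,\mathrm{Opt}(x)$ for all $x$. Then at every time $t$ of every execution,
$$\sum_j\min\{C_j,t\}\le r\,\mathrm{Opt}(e(t)).\tag{2.3}$$
Indeed, give each unfinished job the size $e_j(t)+\xi$. The execution up to $t$ is unchanged. Now let $\xi\to0$.

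## 3 Performance Profiles and the Optimal Tradeoff

We adapt the definitions of [1] to our setting.

**Definition 3.1.** A *profile* is a nondecreasing function $F:[0,\infty)\to[1,\infty)$. For a deterministic algorithm $A$, let
$$F_A(\delta)=\sup\{A(x)/\mathrm{Opt}(x):\delta(x)\le\delta\},$$
where the number of jobs is arbitrary. We say that $A$ *respects* $F$ if $F_A\le F$, and that $F$ is *feasible* if some deterministic algorithm respects it. The algorithm is *$c$-consistent* if $F_A(0)\le c$, and *$r$-robust* if $F_A\le r$.

**Definition 3.2.** For $r>2$, let
$$\beta(r)=\frac{r+1}{r}\left(\frac{r^2}{(r-2)(r+1)}\right)^{2/(r+2)},\qquad c(r)=r-(r-2)\beta(r).$$
The *ramp profile* is $F_r(\delta)=\min\{c(r)+\beta(r)\delta,\ r\}$.

As $r\to2$ we have $c(r)\to2$. For large $r$ we have $c(r)=1+r^{-2}+O(r^{-3})$ and $\beta(r)=1+r^{-1}+O(r^{-2})$. Some rounded values follow.

| $r$ | 2.5 | 3 | 4 | 6 |
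|---|---|---|---|---|
| $c(r)$ | 1.267 | 1.156 | 1.076 | 1.031 |
| $\beta(r)$ | 2.465 | 1.844 | 1.462 | 1.242 |

Our main result follows from Theorems 4.1 and 5.1.

**Theorem 3.1.** *Let $r>2$.*

1. *The profile $F_r$ is feasible.*
2. *Every deterministic $r$-robust algorithm $A$ has $F_A(\delta)\ge\min\{F_r(\delta),2\}$ for all $\delta\ge0$.*
3. *If $A$ is also $c(r)$-consistent, then $F_A(\delta)\ge F_r(\delta)$ for all $\delta\ge0$.*

Two kinds of guarantee are especially common. The first fixes an error tolerance, as in the experiments of [1]. The second bounds the ratio by a linear function of the error. We obtain exact criteria for both.

**Corollary 3.1 (Appendix A).** *Let $r>2$, $1\le c_0<2$, and $\Delta,\sigma\ge0$.*

1. *The profile equal to $c_0$ on $[0,\Delta]$ and to $r$ afterwards is feasible if and only if $c_0\ge c(r)+\beta(r)\Delta$.*
2. *The profile $\min\{c_0+\sigma\delta,\,r\}$ is feasible if and only if*
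$$c_0\ge c(r)\qquad\text{and}\qquad \sigma\ge\frac{r-c_0}{r-2}.$$

For $c_0\ge2$, Round-Robin meets both guarantees.

## 4 An Algorithm with the Optimal Profile

Fix $r>2$, and write $\alpha=(r-2)/2$ and $\beta=\beta(r)$. The algorithm follows the threat-based principle of El-Yaniv et al. [7], which is also used in [1]. Here the threat is that all remaining jobs are about to finish. It is measured by the *slack*
$$Z(t)=r\,\mathrm{Opt}(e(t))-\sum_j\min\{C_j,t\}.$$

Call the first unfinished job in the predicted order the *head*. All other unfinished jobs are kept at a common elapsed time, called the *floor*. Running the head may consume slack, while raising the floor creates slack. The algorithm raises the floor just fast enough to keep $Z$ from decreasing.

> **Algorithm 1: Ramp.** Input: $r>2$ and a predicted order. At each time:
>
> 1. Let $m$ be the number of unfinished jobs, $h$ the elapsed time of the head, and $a$ the floor (initially $0$).
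> 2. Let $k$ and $K$ be the numbers of finished jobs of size greater than $h$ and greater than $a$, respectively.
> 3. Set $d=m-r(k+1)$ and $D=r(K+1)+\alpha m$.
> 4. If $d\le0$, run the head alone.
> 5. Otherwise, run the head at rate $D/(D+d)$, and divide the remaining rate equally among the other $m-1$ unfinished jobs.

The rates change only when a job finishes, or when $h$ or $a$ reaches the size of a finished job. This happens $O(n^2)$ times.

**Theorem 4.1 (Appendix B).** *On every instance $x$, the cost of Ramp is at most*
$$\min\{\,r\,\mathrm{Opt}(x),\ \ c(r)\,\mathrm{Opt}(x)+\beta(r)\,\eta(x)\,\}.$$

Robustness holds because $Z\ge0$. The second bound says that the final slack is at least $\beta(2\alpha\,\mathrm{Opt}-\eta)$. To prove it, we assign to each level $z$ an estimate of the slack it would still yield if every unfinished job turned out to be longer than $z$. When a job finishes below $z$, this estimate drops. However, the job is then inverted with every job that has already passed $z$. The main step is to show that these inversions, together with the decrease in the projected optimum, cover the drop.

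The same argument handles the objective $\sum_jw_jC_j$ with known weights. Again $\eta$ denotes the excess cost of the predicted order.

**Theorem 4.2 (Appendix B).** *For $r\ge6$, Theorem 3.1 and Corollary 3.1 also hold for total weighted completion time.*

## 5 Lower Bounds at Every Error Level

We show that the profile of every algorithm stays above the ramp up to some point $\delta_0$, and above $2+\delta_0$ after it.

**Theorem 5.1 (Appendix C).** *Let $A$ be deterministic and $r$-robust, with $r>2$. There is a $\delta_0\in[0,r-2]$ such that*
$$F_A(\delta)\ge F_r(\delta)\quad\text{for }\delta\le\delta_0,\qquad F_A(\delta)\ge2+\delta_0\quad\text{for }\delta>\delta_0.$$
*If $A$ is also $c(r)$-consistent, then $F_A\ge F_r$ everywhere.*

The adversary lets $A$ run on $n$ unit jobs until a time $T$ at which few jobs have finished. It then chooses a level $b$. Jobs whose elapsed time exceeds $b$ finish almost at once, and all other jobs get size $b$. For $b=1$ the prediction is exact. Varying $b$ produces a continuous range of errors.

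The work below level $b$ is a schedule of equal jobs, and the work above $b$ changes the slack available to it. Each unit of lost slack raises our lower bound for the equal jobs by $\beta(r)-1$. Adding the two costs gives the line $c(r)+\beta(r)\delta$, however $A$ distributed its work before $T$.

## 6 Randomized Algorithms

By Theorem 3.1, a deterministic algorithm with robustness close to $2$ has consistency close to $2$, even on many equal jobs. Randomization changes this. The adversary in this section is oblivious.

**Theorem 6.1 (Appendix D).** *For every $\epsilon\in(0,1)$ there are a constant $M_\epsilon$ and a randomized algorithm $A$ such that, for all $x$,*
$$\mathbb E[A(x)]\le\min\bigl\{(2+\epsilon)\mathrm{Opt}(x),\ \ (1+\epsilon)(\mathrm{Opt}(x)+\eta(x))+M_\epsilon|x|\bigr\}.$$
*Conversely, suppose that a randomized algorithm satisfies $\mathbb E[A(x)]\le F(\delta(x))\,\mathrm{Opt}(x)+M|x|$ for all $x$, where $F$ is a profile and $M$ is a constant. Then $F(\delta)\ge\min\{1+\delta,2\}$ for all $\delta$.*

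The algorithm samples pairs of jobs to choose between Round-Robin and the predicted order. This idea comes from Eliáš et al. [6] and Benomar et al. [2], and sampling in rounds appears in [8]. The bound in [2] has no multiplicative loss, but it has an additive term $O(n^{5/3}\max_jx_j)$. We sample separately within randomly shifted geometric layers of elapsed time. This gives robustness $2+\epsilon$ with no additive term and no restriction on the sizes. The converse adapts the exponential instance of [13].

## 7 Discussion

In both one-way trading and scheduling, a Pareto-optimal algorithm must exhaust its robustness budget on some inputs. In trading, these inputs come arbitrarily close to the prediction. In scheduling, they can be kept at relative error at least $r-2$, and a straight line between the two extremes is optimal.

Several questions remain. We have not classified deterministic profiles of arbitrary shape in the range of ratios above $2$. Our lower bounds concern the error $\eta$, and the optimal profile for the $\ell_1$ error of predicted sizes may differ. The weighted problem with $2<r<6$ is not covered. Finally, our constant $M_\epsilon$ is exponential in $1/\epsilon$, and we have not determined the randomized profile when no additive term is allowed.

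# Appendix

## A Details from Section 3

*Proof of Corollary 3.1.* Since $c_0<2$, part 1 follows from parts 1 and 2 of Theorem 3.1.

For part 2, the two conditions say that $c_0+\sigma\delta\ge F_r(\delta)$ at $\delta=0$ and at $\delta=r-2$. The profile then dominates $F_r$, so it is feasible.

Conversely, let $A$ respect the profile, and take $\delta_0$ from Theorem 5.1. Evaluating at $0$ gives $c_0\ge c(r)$. Letting $\delta$ decrease to $\delta_0$ gives $(\sigma-1)\delta_0\ge2-c_0>0$. Since $\delta_0\le r-2$, we get $(\sigma-1)(r-2)\ge2-c_0$, which is the second condition. ∎

## B Details from Section 4

Recall that $r=2\alpha+2$. Let $s^*=1/(r+1)$ and
$$B(s)=\alpha+(\alpha+2)s=rs+\alpha(1-s).$$
Define
$$g(s)=\begin{cases}\beta\,\bigl(\alpha/B(s)\bigr)^{1/(\alpha+2)},&0\le s\le s^*,\\[2pt] 1+\dfrac{1-s}{2B(s)},&s^*\le s\le1.\end{cases}$$
Since $B(s^*)=r^2/(2(r+1))$, both expressions equal $1+1/r$ at $s^*$. For $u,v\ge0$, let
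$$\Psi(u,v)=v\,(ru+\alpha v)\,g\Bigl(\frac u{u+v}\Bigr),\qquad\Psi(0,0)=0.$$
In particular, $\Psi(0,v)=\alpha\beta v^2$ and $\Psi(u,0)=0$.

**Lemma B.1.**

(a) *The function $g$ decreases from $\beta$ to $1$. Moreover, $\alpha(\beta-g(s))\le s\,g(s)$ for all $s$, and $\alpha\beta\le\alpha+\frac12$.*

(b) *For fixed $u$, the function $\Psi(u,v)-\beta\bigl(\alpha(u+v)^2+uv\bigr)$ is nonincreasing in $v$.*

(c) *Let $k,v\ge0$, $w>0$ and $d=v+w-r(k+w)$. If $1\le\gamma\le g\bigl(\frac{k+w}{k+w+v}\bigr)$, then*
$$\Psi(k+w,v)-\Psi(k,v+w)\ge\gamma\bigl(wd+(\alpha+\tfrac12)w^2\bigr).$$

*Proof.* (a) On the first piece $g'=-g/B$, and on the second $g'=-r/(2B^2)$. So $g$ is decreasing. On the second piece, $gB=B+(1-s)/2$ is increasing and equals $r/2$ at $s^*$. Hence on both pieces
$$-g'\le g/B\le g/(\alpha+s).$$
Thus $(\alpha+s)g(s)$ is nondecreasing, and so it is at least $\alpha\beta$. This is the first inequality. At $s^*$ the product equals $\alpha+\frac12$, which gives the second.

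(b) Put $N=u+v$ and $s=u/N$. Then $\Psi=N^2\psi(s)$, where $\psi=(1-s)Bg$. Differentiation gives
$$\psi'(s)=\begin{cases}(1-(r+1)s)\,g(s),&s\le s^*,\\ 1-(r+1)s,&s\ge s^*.\end{cases}\tag{B.1}$$
In particular, $\psi'$ is continuous. Since $\partial_v\Psi=N(2\psi-s\psi')$, we must show that
$$2\psi-s\psi'\le\beta(2\alpha+s).$$
Equality holds at $s=0$. It therefore suffices to show that the derivative $\psi'-s\psi''$ of the left side is at most $\beta$.

For $s>s^*$ this derivative is $1$. For $s<s^*$ it is
$$g(s)\Bigl(1+\frac{s(1-(r+1)s)}{B(s)}\Bigr)\le g(s)\,e^{s/B(s)}\le g(s)\exp\int_0^s\frac{dt}{B(t)}=\beta.$$

(c) By (B.1), $(\partial_u-\partial_v)\Psi$ equals $(v-ru)g(s)$ when $v\ge ru$, and equals $v-ru$ otherwise. Along the segment $(k+t,\,v+w-t)$, $0\le t\le w$, we have $g(s)\ge\gamma\ge1$. In both cases, the derivative of $\Psi$ along the segment is thus at least $\gamma\,(v+w-t-r(k+t))$. Integrating over $t$ gives the claim. ∎

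*Proof of Theorem 4.1.* When $d\le0$, the floor does not move. When $d>0$, we have
$$\frac{\mathrm da}{\mathrm dh}=\frac{d}{(m-1)D}<1.\tag{B.2}$$
A new head starts at $h=a$. Hence $a\le h$ at all times, with equality only when a head starts. In particular, $K\ge k$.

**Robustness.** When the head passes a level, the number of jobs above it goes from $k$ to $k+1$. When the floor passes a level, this number goes from $K+1$ to $K+m$. By (2.1),
$$\mathrm d\,\mathrm{Opt}(e)=(k+1)\,\mathrm dh+(m-1)\bigl(K+1+\tfrac m2\bigr)\,\mathrm da.$$
The accrued cost grows by $m(\mathrm dh+(m-1)\,\mathrm da)$. Therefore
$$\mathrm dZ=-d\,\mathrm dh+(m-1)D\,\mathrm da=(-d)^+\,\mathrm dh.\tag{B.3}$$
So $Z\ge0$ at the end, which is the first bound.

**The potential.** At a given time, say that job $j$ is

- *above* level $z$ if $e_j>z$;
- *open* at $z$ if it is unfinished and $e_j\le z$;
- *below* $z$ if it is finished and $x_j\le z$.

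Let $u_z$ and $v_z$ be the numbers of jobs that are above and open. Let $I_z$ be the number of pairs $i<j$ with $i$ above and $j$ below. Define
$$P_z=\Psi(u_z,v_z)-\beta\bigl(\alpha(u_z+v_z)^2+\alpha u_z-I_z\bigr),\qquad P=\int_0^\infty P_z\,dz.$$
If $u_z=0$, then $P_z=0$. So $P$ is finite, and initially $Z+P=0$.

At the end, $v_z=0$, $u_z=N_x(z)$ and $\int I_z\,dz=\eta(x)$. Since $r-2\alpha\beta=c(r)$, the final value of $Z+P$ is
$$c(r)\,\mathrm{Opt}(x)+\beta\,\eta(x)-\sum_jC_j.$$
It remains to show that $Z+P$ never decreases.

**Completions.** We treat simultaneous completions one at a time. When job $j$ finishes, $Z$ is unchanged, and $j$ changes from open to below at each level $z\ge x_j$.

Such a level is at least $a$. A job above it was therefore the head at some time when $j$ was unfinished, so it precedes $j$. Hence $I_z$ grows by $u_z$, while $v_z$ drops by $1$. By Lemma B.1(b), $P_z$ does not decrease.

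**Processing.** When a job changes from open to above, $u_z+v_z$ is unchanged and $I_z$ does not decrease.

At a level passed by the head, $(u_z,v_z)$ goes from $(k,m)$ to $(k+1,m-1)$. Put $s=(k+1)/(k+m)$. By Lemma B.1(c), for every $\gamma\in[1,g(s)]$, the value $P_z$ grows by at least
$$\gamma\bigl(d+\alpha+\tfrac12\bigr)-\alpha\beta.\tag{B.4}$$

*Case $d\le0$.* Take $\gamma=1$. By Lemma B.1(a), the quantity (B.4) is at least $d$. By (B.3), $Z$ grows at rate $-d$, so the sum does not decrease.

*Case $d>0$.* Now $Z$ is constant. Take $\gamma=g(s)$. At a level passed by the floor, $(u_z,v_z)$ goes from $(K+1,m-1)$ to $(K+m,0)$. Since $K\ge k$ and $g$ is decreasing, $P_z$ drops by at most
$$\Psi(K+1,m-1)+\alpha\beta(m-1)\le(m-1)\bigl((D-\alpha)\gamma+\alpha\beta\bigr).$$
Combining this with (B.2) and (B.4) gives
$$\frac{\mathrm dP}{\mathrm dh}\ge\frac\gamma2-\alpha(\beta-\gamma)\Bigl(1+\frac dD\Bigr)\ge\gamma\Bigl(\frac12-s\Bigl(1+\frac dD\Bigr)\Bigr),$$
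where the last step is Lemma B.1(a). Finally, $D\ge r(k+1)+\alpha m$, so
$$s\Bigl(1+\frac dD\Bigr)\le\frac{k+1}{k+m}\cdot\frac{rm/2}{r(k+1)+\alpha m}\le\frac12 .$$
Thus $Z+P$ does not decrease in this case either. ∎

*Proof of Theorem 4.2.* Unit weights are a special case, so the lower bounds carry over. The ratio $2$ is attained by weighted Round-Robin [9]. We must show that $F_r$ is feasible.

Let $x_j$ and $e_j$ now denote the size and the elapsed time of job $j$, each divided by $w_j$. Smith's rule [15] gives
$$\mathrm{Opt}(x)=\sum_jw_j^2x_j+\sum_{i<j}w_iw_j\min\{x_i,x_j\},\qquad\eta(x)=\sum_{i<j}w_iw_j(x_i-x_j)^+.$$

Define the head and the floor as before. Let $w$ be the weight of the head. Let $v$ and $S$ be the sums of the weights and of the squared weights of the other unfinished jobs. Let $k\le K$ be the total weights of the finished jobs above $h$ and above $a$. Put
$$d=v+w-r(k+w),\qquad D=r(K+w)+\alpha v-w.$$
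If $d\le0$, run the head alone. Otherwise, use rates with $\mathrm da/\mathrm dh=wd/(vD)$. This is less than $1$, because $d<v$ and $w<D$.

The weighted slack satisfies
$$\mathrm dZ=-wd\,\mathrm dh+\bigl(vD+\tfrac r2S\bigr)\mathrm da=w(-d)^+\,\mathrm dh+\tfrac r2S\,\mathrm da\ge0,$$
so the algorithm is $r$-robust.

In $P_z$, let $u_z$ and $v_z$ be total weights, and count each pair in $I_z$ with weight $w_iw_j$. Replace the term $\alpha u_z$ by $\alpha\sum_{j\text{ above }z}w_j^2$. The initial and final values of $Z+P$ are as before, and Lemma B.1(b) again handles completions.

Put $s=(k+w)/(k+w+v)$. A level passed by the head gains at least
$$\gamma\bigl(wd+(\alpha+\tfrac12)w^2\bigr)-\alpha\beta w^2\qquad\text{for every }\gamma\in[1,g(s)].$$
If $d\le0$, the choice $\gamma=1$ suffices as before.

If $d>0$, take $\gamma=g(s)$. A level passed by the floor loses at most
$$\Psi(K+w,v)+\alpha\beta S\le v(D+w)\gamma+\tfrac r2S.$$
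The last term is paid by the increase of $Z$. Hence
$$\frac{\mathrm d(Z+P)}{\mathrm dh}\ge w^2\Bigl(\frac\gamma2-\alpha(\beta-\gamma)-\frac{\gamma d}{D}\Bigr)\ge\gamma w^2\Bigl(\frac12-s-\frac dD\Bigr).$$
For $r\ge6$ we have $D\ge2v$ and $d\le v-5(k+w)$. Thus $d/D\le\frac12-s$, which completes the proof. ∎

## C Details from Section 5

The first lemma concerns equal jobs when the robustness constraint is shifted by an amount $Z$ of either sign. For $Z=0$ it recovers the consistency lower bound of [5]. What we need is the exact coefficient of $Z$.

**Lemma C.1.** *Fix $\rho>2$, and let $p=\lfloor(n-\rho)/(\rho+1)\rfloor$. There are sequences $c_n\to c(\rho)$ and $\beta_n\to\beta(\rho)$ such that the following holds for all large $n$. Let $b>0$, $Z\in\mathbb R$, $\tau_1\le\dots\le\tau_n$ and $u^1,\dots,u^n\in[0,b]^n$. Suppose that for every $i$:*

(i) *$u^i_j=b$ for all $j\le i$, and $|u^i|\le\tau_i$;*

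(ii) *$\tau_j-\tau_i\ge\sum_{l\le j}(b-u^i_l)$ for all $j>i$;*

(iii) *$\zeta_i:=\rho\,\mathrm{Opt}(u^i)+Z-\sum_j\min\{\tau_j,\tau_i\}\ge0$.*

*Then*
$$\sum_j\tau_j\ge c_n\,b\,\frac{n(n+1)}2-(\beta_n-1)Z+\frac1{\rho n}\sum_{i\le p}\zeta_i .$$

*Proof.* By scaling, assume $b=1$. Let $S_i=\tau_1+\dots+\tau_i$, so that $\sum_j\min\{\tau_j,\tau_i\}=S_i+(n-i)\tau_i$.

**The first $p$ completions.** Average the bound $\mathrm{Opt}(u^i)\le\sum_l\pi(l)u^i_l$ over the permutations that fix $1,\dots,i$. By (i),
$$\mathrm{Opt}(u^i)\le\frac{i(i+1)}2+(|u^i|-i)\frac{n+i+1}2\le\tau_i\,\frac{n+i+1}2-\frac{in}2.$$
Define
$$B_i=\rho\,\frac{n+i+1}2-(n-i)=B_0+\Bigl(\frac\rho2+1\Bigr)i,\qquad Y_i=nB_0+Z+ni-S_i.$$
Then $\tau_i=n-(Y_i-Y_{i-1})$, and so
$$\zeta_i\le B_i\tau_i-\frac{\rho in}2+Z-S_i=Y_i-B_i(Y_i-Y_{i-1}).$$
Equivalently, $(B_i-1)Y_i\le B_iY_{i-1}-\zeta_i$.

For $i\le p$ we have $1<B_i\le\rho n$. Put $\Pi=\prod_{i=1}^pB_i/(B_i-1)$. Iterating gives $Y_p\le\Pi Y_0-\frac1{\rho n}\sum_{i\le p}\zeta_i$, that is,
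$$S_p\ge np-(\Pi-1)(nB_0+Z)+\frac1{\rho n}\sum_{i\le p}\zeta_i.\tag{C.1}$$

**The remaining completions.** Sum (ii) with $i=p$ over all $j>p$. Using (i) and $\sum_l l\,u^p_l\ge\mathrm{Opt}(u^p)$, we get
$$S_n-S_p-(n-p)\tau_p\ge\sum_l(n+1-l)(1-u^p_l)\ge\frac{n(n+1)}2-(n+1)\tau_p+\mathrm{Opt}(u^p).$$
By (iii), $\mathrm{Opt}(u^p)\ge(S_p+(n-p)\tau_p-Z)/\rho$. In the resulting bound on $S_n$, the coefficient of $\tau_p$ is $(1+1/\rho)(n-p)-(n+1)$. This is nonnegative by the choice of $p$. Hence
$$S_n\ge\frac{n(n+1)}2+\Bigl(1+\frac1\rho\Bigr)S_p-\frac Z\rho.$$
Together with (C.1), this proves the stated inequality with
$$\beta_n=\Bigl(1+\frac1\rho\Bigr)\Pi,\qquad c_n=1+\frac2{n+1}\Bigl[\Bigl(1+\frac1\rho\Bigr)p-\Bigl(\beta_n-1-\frac1\rho\Bigr)B_0\Bigr].$$

**The limits.** By Riemann summation,
$$\ln\Pi\to\int_0^{1/(\rho+1)}\frac{2\,ds}{\rho-2+(\rho+2)s}=\frac2{\rho+2}\ln\frac{\rho^2}{(\rho-2)(\rho+1)}.$$
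So $\beta_n\to\beta(\rho)$, and
$$c_n\to1+\frac2\rho-\Bigl(\beta(\rho)-1-\frac1\rho\Bigr)(\rho-2)=c(\rho).\qquad∎$$

The algorithm need not follow the predicted order, so we bound the error over all orders. Let
$$\bar\eta(x)=\sum_{i<j}|x_i-x_j|=(n+1)|x|-2\,\mathrm{Opt}(x),\qquad\bar\delta(x)=\frac{\bar\eta(x)}{\mathrm{Opt}(x)}.\tag{C.2}$$
Then $\delta(x)\le\bar\delta(x)$.

**Lemma C.2.** *Let $A$ be deterministic and $r$-robust. Fix $\epsilon\in[0,\frac12]$ and put $\rho=r/(1-\epsilon)$. Run $A$ on $n$ unit jobs. Let $T\in[1,n]$ be such that at most $\epsilon n$ jobs finish strictly before $T$, and put $e^*=e(T)$. For $b\in[n^{-2},1]$, define*
$$x^b_j=\max\bigl\{b,\ \min\{1,\,e^*_j+n^{-2}\}\bigr\},$$
*and let $x^\circ$ be the instance with $b=n^{-2}$. Then, as $n\to\infty$, uniformly in $T$ and $b$,*
$$\frac{A(x^b)}{\mathrm{Opt}(x^b)}\ge(1-\epsilon)\bigl(c(\rho)+\beta(\rho)\,\bar\delta(x^b)\bigr)-o(1),\tag{C.3}$$
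$$2+\bar\delta(x^\circ)=\frac{nT}{\mathrm{Opt}(x^\circ)}+o(1)=\frac{nT}{\mathrm{Opt}(e^*)}+o(1).\tag{C.4}$$

*Proof.* If $e_j^*=1$ then $x^b_j=1$, and otherwise $x^b_j>e_j^*$. So the execution on $x^b$ agrees with the execution on unit jobs up to time $T$. From now on, $C_j$ and $e(t)$ refer to $x^b$.

Put $t_j=\max\{C_j,T\}$, and relabel the jobs so that $t_1\le\dots\le t_n$. This affects neither $\mathrm{Opt}$ nor $\bar\eta$. For $t\ge T$,
$$\sum_j\min\{C_j,t\}\ge\sum_j\min\{t_j,t\}-\epsilon nT\ge(1-\epsilon)\sum_j\min\{t_j,t\}.\tag{C.5}$$
By (2.3), it follows that
$$\sum_j\min\{t_j,t\}\le\rho\,\mathrm{Opt}(e(t)).\tag{C.6}$$
In particular,
$$n\le nT\le\rho\,\mathrm{Opt}(e^*)\le\rho\,\mathrm{Opt}(x^b).\tag{C.7}$$

We have $T\le|x^\circ|\le T+1/n$ and $\mathrm{Opt}(e^*)\le\mathrm{Opt}(x^\circ)\le\mathrm{Opt}(e^*)+1$. Together with (C.2) and (C.7), this proves (C.4).

For (C.3), let $y=x^b-b\mathbf 1$. Let $X=\sum_j(e_j^*-b)^+$ be the work done above level $b$ by time $T$. We apply Lemma C.1 with
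$$u^i=\min\{e(t_i),b\},\qquad\tau_i=t_i-X,\qquad Z=\rho\,\mathrm{Opt}(y)-nX.$$

- Condition (i) holds because, by time $t_i$, jobs $1,\dots,i$ are finished and at least $X$ work has been done above $b$.
- Condition (ii) holds because each job $l\le j$ receives at least $b-u_l^i$ work between $t_i$ and $t_j$.
- Condition (iii) follows from (C.6), since (2.2) gives $\mathrm{Opt}(e(t_i))\le\mathrm{Opt}(u^i)+\mathrm{Opt}(y)$.

We obtain
$$\sum_jt_j\ge c_n\,\mathrm{Opt}(b\mathbf 1)-(\beta_n-1)\rho\,\mathrm{Opt}(y)+\beta_n\,nX.$$
Since $X\le T$, (C.7) shows that $\mathrm{Opt}(b\mathbf 1)$, $\mathrm{Opt}(y)$ and $nX$ are all at most $\rho\,\mathrm{Opt}(x^b)$. So we may replace $c_n$ and $\beta_n$ by their limits, at a cost of $o(\mathrm{Opt}(x^b))$.

Next, $|y|\le X+1/n$ and $\bar\eta(y)=\bar\eta(x^b)$. By (C.2) and (C.7),
$$nX\ge(n+1)|y|-3T=\bar\eta(x^b)+2\,\mathrm{Opt}(y)-o(\mathrm{Opt}(x^b)).$$
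The coefficient of $\mathrm{Opt}(y)$ becomes $2\beta(\rho)-(\beta(\rho)-1)\rho=c(\rho)$. By (2.2),
$$\sum_jt_j\ge c(\rho)\,\mathrm{Opt}(x^b)+\beta(\rho)\,\bar\eta(x^b)-o(\mathrm{Opt}(x^b)).$$
Finally, (C.5) with $t=t_n$ gives $A(x^b)\ge(1-\epsilon)\sum_jt_j$. ∎

*Proof of Theorem 5.1.* In Lemma C.2, $\bar\delta(x^b)$ is continuous in $b$ and vanishes at $b=1$. So it takes every value in $[0,\bar\delta(x^\circ)]$.

**The first claim.** Take $T=1$ and $\epsilon=0$, and write $\delta_n=\bar\delta(x^\circ)$. Since $A(x^\circ)\ge nT$, (C.4) gives
$$r\ge\frac{A(x^\circ)}{\mathrm{Opt}(x^\circ)}\ge2+\delta_n-o(1).$$
Pass to a subsequence on which $\delta_n$ converges to some $\delta_0\in[0,r-2]$.

If $\delta>\delta_0$, the instances $x^\circ$ show that $F_A(\delta)\ge2+\delta_0$. If $\delta\le\delta_0$, choose $b$ with $\bar\delta(x^b)=\min\{\delta,\delta_n\}$. Then (C.3) gives $F_A(\delta)\ge c(r)+\beta(r)\delta$.

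**The second claim.** Let $A$ be $c(r)$-consistent, and fix $0<\epsilon<1/(2r+2)$. Run $A$ on $n$ unit jobs, labelled in order of completion. By (2.3), Lemma C.1 applies with $\rho=r$, $b=1$, $Z=0$, $\tau_i=C_i$ and $u^i=e(C_i)$. Consistency gives
$$\sum_{i\le p}\zeta_i\le rn\,(c(r)-c_n)\,\frac{n(n+1)}2=o(n^3).$$

We have $\mathrm{Opt}(u^i)\ge i^2/2$, and $\epsilon n\le p$ for large $n$. Hence, for large $n$, some $i\le\epsilon n$ has $\zeta_i\le\epsilon\,\mathrm{Opt}(u^i)$. Take $T=C_i$ in Lemma C.2. Then
$$nT\ge\sum_j\min\{C_j,T\}\ge(r-\epsilon)\,\mathrm{Opt}(e^*),$$
so $\bar\delta(x^\circ)\ge r-2-\epsilon-o(1)$ by (C.4).

For each $\delta<r-2-\epsilon$ and large $n$, we can thus choose $b$ with $\bar\delta(x^b)=\delta$. By (C.3),
$$F_A(\delta)\ge(1-\epsilon)\Bigl(c\bigl(\tfrac r{1-\epsilon}\bigr)+\beta\bigl(\tfrac r{1-\epsilon}\bigr)\,\delta\Bigr).$$
Letting $\epsilon\to0$ proves $F_A\ge F_r$ on $[0,r-2)$. Since $F_A$ is nondecreasing, $F_A\ge r$ on $[r-2,\infty)$. ∎

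## D Details from Section 6

*Proof of Theorem 6.1, upper bound.* We prove the bound with $5\epsilon$ in place of $\epsilon$. Set
$$L=e^{1/\epsilon},\qquad S=\lceil(L/\epsilon)^2\rceil,\qquad M=1+\lceil4SL/\epsilon\rceil.$$
Draw $U$ uniformly from $[0,1)$, and let $a_i=L^{i+U}$ for $i\in\mathbb Z$.

In *layer* $i$, each job in $J_i=\{j:x_j>a_i\}$ receives $y_j=\min\{x_j,a_{i+1}\}-a_i$ work. It *survives* the layer if $x_j>a_{i+1}$. The layers are processed in increasing order. This is well defined: no job finishes in a sufficiently low layer $i$, so that layer starts at time $na_i$.

The cost of a layer is the integral, over its duration, of the number of unfinished jobs. Consider two rules for a layer. Each costs $\sum_{j\in J_i}y_j$ plus one term for each pair $j<l$ in $J_i$.

- Under Round-Robin, the term is $2\min\{y_j,y_l\}$.
- Under the predicted order, the term is $y_j+y_l$ if $j$ survives, and $y_j$ otherwise.

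The two terms differ by at most $La_i$. Let $R_i$ and $O_i$ be the costs of layer $i$ under these two rules.

**The cost of each rule.** By (2.1), $\sum_iR_i\le2\,\mathrm{Opt}(x)$.

For the predicted order, fix a pair $j<l$. Let $\mu=\min\{x_j,x_l\}$, and let $a$ be the largest threshold $a_i$ smaller than $\mu$. Then $\mathbb E[a]=\mu\int_0^1L^{-t}\,dt\le\epsilon\mu$.

If $x_j\le La$, the pair contributes $x_j+a$ over all layers. Otherwise it contributes $La+x_l\le x_j+x_l$. The second case requires a threshold in $[x_l,x_j)$, which has probability at most $\epsilon\,(\ln(x_j/x_l))^+$. Since $x_l\ln(x_j/x_l)\le x_j-x_l$, the expected contribution is at most
$$x_j+\epsilon\mu+\epsilon(x_j-x_l)^+=(1+\epsilon)x_j.$$
Hence $\mathbb E\sum_iO_i\le(1+\epsilon)(\mathrm{Opt}(x)+\eta(x))$.

**The algorithm.** Let $m_i$ be the number of jobs in $J_i$. If $m_i<M$, use Round-Robin in layer $i$. Such layers cost at most $M|x|$ in total.

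Otherwise, draw $S$ independent uniform pairs from $J_i$, and run the sampled jobs through the layer. This reveals both terms for each sampled pair. Then follow the rule with the smaller sample total, skipping work that is already done.

**Analysis.** Condition on $U$, and consider a layer with $m_i\ge M$. Sampling takes time at most $2SLa_i$. It therefore adds at most $2SLa_im_i\le\epsilon a_i\binom{m_i}2$ to the cost of the chosen rule.

Let $\Delta$ be the mean difference between the two terms over all pairs, and let $\hat\Delta$ be the sample mean. If the worse rule is chosen, then $|\Delta|\le|\hat\Delta-\Delta|$. The expected loss from the choice is thus at most
$$\binom{m_i}2\,\mathbb E|\hat\Delta-\Delta|\le\binom{m_i}2\frac{La_i}{\sqrt S}\le\epsilon a_i\binom{m_i}2.$$
So the expected cost of the layer is at most $\min\{R_i,O_i\}+2\epsilon a_i\binom{m_i}2$. Since $L>2$,
$$\sum_ia_i\binom{m_i}2=\sum_{j<l}\ \sum_{i:\,a_i<\min\{x_j,x_l\}}a_i\le2\,\mathrm{Opt}(x).$$
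Summing over the layers bounds $\mathbb E[A(x)]$ both by $(2+4\epsilon)\mathrm{Opt}(x)$ and by $(1+5\epsilon)(\mathrm{Opt}(x)+\eta(x))+M|x|$. ∎

*Proof of Theorem 6.1, lower bound.* The claim is trivial for $\delta=0$. For $\delta>0$, choose $q\in(0,1)$ with $q/(2-q)<\delta$. Let $x_j=1-q+qE_j$, where the $E_j$ are independent exponentials of mean $1$.

By Chebyshev's inequality, there is an event $G$ of probability $1-o(1)$, depending only on $x$, on which
$$\mathrm{Opt}(x)=\bigl(1-\tfrac q2+o(1)\bigr)\tfrac{n^2}2,\qquad\eta(x)=\bigl(\tfrac q2+o(1)\bigr)\tfrac{n^2}2,\qquad|x|\le2n.$$
For large $n$, we have $\delta(x)\le\delta$ on $G$.

Call work *late* if the job receiving it has elapsed time at least $1-q$. By memorylessness, under any algorithm, the amounts of late work between consecutive completions are independent exponentials of mean $q$. The $i$-th completion time is at least $i(1-q)$ plus the sum of the first $i$ of these amounts. So $A(x)\ge(1-o(1))n^2/2$ with probability $1-o(1)$. Consequently,
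$$(1-o(1))\frac{n^2}2\le\mathbb E[A(x)\mathbf 1_G]\le F(\delta)\Bigl(1-\frac q2+o(1)\Bigr)\frac{n^2}2+O(n).$$
Hence $F(\delta)\ge1+q/(2-q)$. Letting $q/(2-q)$ increase to $\min\{\delta,1\}$ completes the proof. ∎
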